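# Local Minima of Noise-Tolerant Loss Functions for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric loss functions, such as the mean absolute error (MAE) of a softmax output, make risk minimization tolerant to label noise. A non-negative symmetric loss is bounded, so it cannot be convex unless it is constant. We ask whether it must also create local minima. We first determine which smooth multiclass losses never give a linear classifier a non-degenerate, non-global local minimum. They are the convex losses and one other class, defined by a differential inequality. Among symmetric losses that tend to the 0–1 loss on confident outputs, this class consists exactly of the Gaussian and multivariate Student-$t$ smoothings of the 0–1 loss, for every number of classes. Under these losses, no network with a free last layer has a local minimum except at chance level, whatever the data and the label noise. Under every other such loss, including MAE, a ReLU network can have a local minimum that misclassifies almost all of an almost separable training set.

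## 1 Introduction

Large training sets usually contain wrong labels, and a simple defence is to choose a loss function that is insensitive to them. A loss is called symmetric if its sum over all labels does not depend on the output of the network. Ghosh, Kumar and Sastry [1] showed that uniform label noise does not move the global minimizers of a symmetric risk, and that MAE is symmetric.

Networks, however, are trained by local search. The identity proved in [1] shows that uniform noise preserves every local minimum as well, and the usual protection against bad local minima, convexity, is not available for a bounded loss. That paper ends by asking for better ways to optimize MAE. Since many losses are symmetric, one can ask instead whether some of them have a better landscape. *Is there a symmetric loss under which no network has a bad local minimum, on any data?*

In this paper we show that there is, apart from degenerate minima at chance level. Among smooth symmetric losses that treat the classes alike and approach the 0–1 loss, we find all that have this property. They form a two-parameter family, and MAE is not in it. The classification rests on a necessary and sufficient condition that also covers non-symmetric losses. Our results concern minima at finite weights, and do not assert that gradient descent finds a global optimum.

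### 1.1 Related Work

For two classes, the sigmoid, ramp and probit losses were shown to be noise-tolerant in [2]. Convex symmetric losses are affine, and hence unbounded below [3, 4]. The slow training of MAE has motivated losses that interpolate with cross entropy [5], normalized losses [6] and symmetrized losses [4]. These works do not determine which losses have local minima.

Spurious local minima are known for particular non-convex losses. They occur for a sigmoid unit with squared error [7], and with real-valued targets there can be exponentially many [8]. A local minimum of a linear model can be copied into a ReLU network [9, 10], and we use this device in Theorem 5. Positive results for non-convex losses assume a model for the data [11, 12]. Others require a very wide network [13] or an added unit [14]. Our positive result needs none of these.

Several ideas come from elsewhere. Panigrahy et al. [15] used the absence of minima of harmonic functions to study two-layer networks with special activations and Gaussian inputs. Koenderink [16] derived the heat equation from a condition on extrema of blurred images, which is close in spirit to Theorem 1. Smoothing the 0–1 loss by a random perturbation is standard [17], and Student-$t$ links are used in robust regression [18]. The equation satisfied by the Student kernel is that of the Caffarelli–Silvestre extension [19], and the last step of Theorem 3 is related to Dufresne's identity [20]. To our knowledge, the characterizations below are new even for two classes.

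## 2 Preliminaries and Problem Statement

### 2.1 Risk Minimization

Let $k\ge2$. Softmax ignores a common shift of the logits, so we take a classifier to be a map $f:\mathcal X\to Z$, where
$$Z=\Big\{z\in\mathbb R^k:\sum_i z_i=0\Big\}.$$
Gradients, Hessians and the Laplacian $\Delta$ are taken on $Z$. Let $\operatorname{pred}(z)$ be the index of the largest coordinate, with a fixed rule for ties. Let $\Omega$ be the set of $z$ whose largest coordinate is unique, and put $\bar e_y=e_y-\mathbf 1/k$.

Permutations of the classes act orthogonally on $Z$. We use three standard facts about this action: only $0$ is fixed, only $\{0\}$ and $Z$ are invariant subspaces, and only scalar linear maps commute with it.

Throughout, a *loss* $L(z,y)=L_y(z)$ is non-negative and $C^\infty$ in $z$, satisfies $L(\pi z,\pi y)=L(z,y)$ for every permutation $\pi$, and has $\nabla L_y(0)\neq0$. This gradient is fixed by the permutations that fix $y$. Hence there is $\kappa\ne0$ with
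$$\nabla L_y(0)\cdot w=-\kappa w_y\qquad(w\in Z,\ y\in[k]).\tag{1}$$

The risk is $R_L(f)=\mathbb E\,L(f(x),y)$ and the error rate is $\operatorname{er}(f)=\Pr[\operatorname{pred}f(x)\neq y]$. A *network* is any parametrized classifier whose last layer is an unconstrained affine map into $Z$. No regularizer is added to the risk.

The loss is *symmetric* if $\sum_yL_y(z)$ is a constant $C$. By the proof of [1, Theorem 1], the risk under uniform noise of rate $\eta$ is then
$$R_L^\eta(f)=\frac{C\eta}{k-1}+\Big(1-\frac{k\eta}{k-1}\Big)R_L(f).\tag{2}$$
We call $L$ *saturating* if $L(cz,y)\to\mathbf 1[\operatorname{pred}z\ne y]$ as $c\to\infty$, for all $z\in\Omega$. A saturating symmetric loss takes values in $[0,k-1]$. An example is $1-u_y$, where $u$ is the softmax of $z$; this is half of MAE.

### 2.2 Wells and Traps

A *data set* is a finitely supported distribution on $\mathbb R^d\times[k]$. Consider its risk as a function of the linear classifier $f(x)=Wx+b$. A *well* of a function is a point with zero gradient and positive definite Hessian. A *trap* is a well that is not a global minimizer. We call $L$ *trap-free* if no data set, in any dimension, has a trap.

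By the implicit function theorem, wells and traps persist under perturbations that are small in $C^2$ on compact sets. We may therefore round the weights of a data set to rationals, replicate its points and separate the copies slightly. So every example below can be made an unweighted training set with distinct inputs.

Given affine maps $X_0,\dots,X_m:Z\to Z$, with $X_1,\dots,X_m$ not all zero, define
$$\mathcal A\phi(z)=\sum_{j=1}^m\nabla^2\phi(z)[X_j(z),X_j(z)]+\nabla\phi(z)\cdot X_0(z).$$
We call $L$ *superharmonic* if some such operator satisfies $\mathcal AL_y\le0$ on $Z$ for every $y$.

Replacing every $X_j$ by $\pi X_j\pi^{-1}$ preserves these inequalities. After summing over $\pi$, we may assume that the list $X_1,\dots,X_m$ is invariant under conjugation and that $X_0(z)=\beta z$ for a scalar $\beta$. We then say that $\mathcal A$ is *invariant*.

### 2.3 Student Losses

Let $0<\nu\le\infty$ and $\sigma>0$. Let $\xi\in Z$ have density proportional to $(1+|w|^2/\nu)^{-(\nu+k-1)/2}$, or to $e^{-|w|^2/2}$ if $\nu=\infty$. The *Student loss* with these parameters is
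$$L^{\nu,\sigma}(z,y)=\Pr[\operatorname{pred}(z+\sigma\xi)\ne y].$$
The vector $\xi$ is the projection to $Z$ of a standard Gaussian vector in $\mathbb R^k$, divided by $\sqrt V$. Here $V\sim\chi^2_\nu/\nu$ is independent of that vector, and $V=1$ if $\nu=\infty$. With $\zeta$ an independent standard normal variable and $\Phi$ its distribution function, this gives
$$L^{\nu,\sigma}(z,y)=1-\mathbb E\prod_{j\ne y}\Phi\big(\zeta+\sqrt V(z_y-z_j)/\sigma\big).\tag{3}$$
It is a saturating symmetric loss, and (3) shows that its gradient at $0$ is non-zero.

The density $P(w,s)$ of $s\xi$ satisfies
$$\Delta_wP+\frac1\nu\,\partial_s^2P=\Big(1-\frac1\nu\Big)\frac1s\,\partial_sP.\tag{4}$$
For $\nu=\infty$ this is the heat equation in the time $s^2/2$. For finite $\nu$, put $r=s\sqrt\nu$, so that $P$ is a constant times $r^\nu G$ with $G=(r^2+|w|^2)^{-(\nu+k-1)/2}$. Differentiation gives $\Delta_wG+G_{rr}+(1+\nu)G_r/r=0$. Hence $\Delta_wP+P_{rr}+(1-\nu)P_r/r=0$, which is (4).

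The convolution of $P(\cdot,s)$ with a bounded function also solves (4). It is real analytic on $Z\times(0,\infty)$, since near each point the kernel extends holomorphically with an integrable bound. One such convolution is $L^{\nu,1}(z/s,y)$. Setting $s=1$ and rescaling by $\sigma$, we find that $\phi=L_y^{\nu,\sigma}$ solves
$$\Delta\phi+\alpha\,\nabla^2\phi[z,z]+\beta\,z\cdot\nabla\phi=0\tag{5}$$
with $\alpha=1/(\nu\sigma^2)$ and $\beta=\alpha+1/\sigma^2$. Every pair $\beta>\alpha\ge0$ arises in this way.

## 3 Theoretical Results

Theorems 1 and 2 treat general losses, and Theorem 3 classifies the saturating symmetric ones. Theorems 4 and 5 give the consequences for networks.

**Theorem 1.** *For a loss $L$, the following are equivalent.*

*(a) $L$ is not superharmonic.*

*(b) The identity map is a well for some data set with inputs in $Z\cong\mathbb R^{k-1}$.*

*(c) Some data set, in some dimension, has a well.*

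**Proof.** Clearly (b) implies (c).

To show that (a) implies (b), suppose (b) fails. Let $E$ be the space of affine maps $Z\to Z$. An example $(z,y)$ contributes the following linear and quadratic forms on $E$ to the gradient and Hessian at the identity:
$$X\mapsto\nabla L_y(z)\cdot X(z),\qquad X\mapsto\nabla^2L_y(z)[X(z),X(z)].$$
Let $\mathcal K$ be the cone of finite non-negative combinations of these pairs. It is disjoint from the convex cone $\mathcal P=\{(0,q):q\succ0\}$. So there is a non-zero linear functional $\Lambda$ with $\Lambda\le0$ on $\mathcal K$ and $\Lambda\ge0$ on $\mathcal P$. By the second condition and the spectral theorem,
$$\Lambda(\ell,q)=\ell(X_0)+\sum_{j\ge1}q(X_j)$$
for some $X_j\in E$. The first condition then reads $\mathcal AL_y\le0$ for every $y$.

It remains to check that some $X_j$ with $j\ge1$ is non-zero. Otherwise $\nabla L_y\cdot X_0\le0$ everywhere. At $z=0$, equation (1) gives $\kappa X_0(0)_y\ge0$ for all $y$. These numbers sum to zero, so $X_0(0)=0$. Now put $z=tw$, divide by $t$ and let $t\downarrow0$. The same reasoning gives $X_0(w)=0$ for all $w$, contradicting $\Lambda\ne0$. Thus $L$ is superharmonic.

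To show that (c) implies (a), suppose that $f$ is a well and that $\mathcal AL_y\le0$ for an invariant $\mathcal A$. Each $X_j\circ f$ is a linear classifier, and so a direction in parameter space. Since the gradient vanishes at $f$,
$$\sum_{j\ge1}\nabla^2R_L(f)[X_j\circ f,X_j\circ f]=\mathbb E\,\mathcal AL_y(f(x))\le0.$$
Hence $f$ takes values in the common zero set of $X_1,\dots,X_m$. This is a proper, non-empty, permutation-invariant affine subspace. It contains the average of an orbit, which is $0$, and therefore equals $\{0\}$.

So $f=0$ and all the $X_j$ are linear. For every real $t$ we have
$$t^2\sum_{j\ge1}\nabla^2L_y(tw)[X_jw,X_jw]+\beta t\,\nabla L_y(tw)\cdot w\le0.$$
The term of order $t$ must vanish, so $\beta=0$ by (1). Therefore $\sum_{j\ge1}\nabla^2L_y(0)[X_jw,X_jw]\le0$ for all $y$ and $w$. This is impossible, because some $X_jw$ is non-zero and the Hessian of the risk in the bias, $\mathbb E\,\nabla^2L_y(0)$, is positive definite. ∎

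**Remark 1.** The bias is essential here. Without it, $X_j\circ f$ need not belong to the model.

**Theorem 2.** *A loss is trap-free if and only if it is convex in $z$ or superharmonic. If it is neither, it has a trap in dimension $d=k$.*

**Proof.** Local minima of a convex risk are global, and a superharmonic loss has no wells by Theorem 1. Suppose $L$ is neither. We first construct a function of the form
$$\psi(w)=\sum_ia_iL_{y_i}(z_i+t_iw),\qquad a_i>0,\quad t_i\in\mathbb R,\tag{6}$$
that has a trap on $Z$.

*Step 1: a Hessian with a one-dimensional kernel.* Let $\mathcal H$ be the cone of finite non-negative combinations of the Hessians $\nabla^2L_y(z)$. Let $U\subseteq\mathcal H$ be its relative interior, which is convex, dense in $\mathcal H$ and open in the span of $\mathcal H$.

By Theorem 1 there is a well, and its Hessian in the bias is a positive definite element $G\in\mathcal H$. Since $L$ is not convex, $\mathcal H$ also has an element with a negative eigenvalue. Thus $U$ contains matrices of both kinds, and hence a singular positive semidefinite matrix. Choose such an $H\in U$ whose kernel $N$ has the least dimension.

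For each non-zero $v\in N$ we claim that
$$\nabla^3L_y(z)[v,v,v]\ne0\quad\text{for some }z,y.\tag{7}$$
Otherwise every $L_y$ is a non-negative polynomial of degree at most two on each line parallel to $v$. Then $M[v,v]\ge0$ for all $M\in\mathcal H$. This fails for $M=H-\varepsilon G$, which lies in $\mathcal H$ for small $\varepsilon>0$.

Next fix $M\in\mathcal H$, and let $\theta_\varepsilon=O(\varepsilon)$ be the least eigenvalue of $H+\varepsilon M$ relative to $G$. For small $\varepsilon>0$, the matrix $H_\varepsilon=H+\varepsilon M-\theta_\varepsilon G$ is singular, positive semidefinite and in $U$. By minimality, its kernel contains a subspace $N_\varepsilon$ of dimension $\dim N$. Along a sequence $\varepsilon\to0$, the ratio $\theta_\varepsilon/\varepsilon$ tends to some $\lambda$, and $N_\varepsilon$ tends to a subspace of $\ker H$, which must be $N$. For $v\in N$ and $v_\varepsilon\in N_\varepsilon$,
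$$0=\varepsilon^{-1}H_\varepsilon[v,v_\varepsilon]=\big(M-\varepsilon^{-1}\theta_\varepsilon G\big)[v,v_\varepsilon].$$
In the limit, $M=\lambda G$ as bilinear forms on $N$.

Apply this to the Hessians of $L_y$. In $G$-orthonormal coordinates along $N$, we get $\partial_i\partial_jL_y(z)=\lambda_y(z)\delta_{ij}$. If $\dim N\ge2$, then for any $i$ and any $j\ne i$ we have $\partial_i\lambda_y=\partial_j(\partial_i\partial_jL_y)=0$. This contradicts (7). So $N$ is spanned by one vector $v$.

*Step 2: a trap for $\psi$.* Take $(z_1,y_1)$ as in (7). Since $H-\varepsilon\nabla^2L_{y_1}(z_1)\in\mathcal H$ for small $\varepsilon$, we can write $H=\sum_ic_i\nabla^2L_{y_i}(z_i)$ with all $c_i>0$, including $c_1$. Put
$$\psi_0(w)=\sum_ic_it_i^{-2}L_{y_i}(z_i+t_iw).$$
Its Hessian at $0$ is $H$ for any non-zero $t_i$. Choose these so that
$$\tau=\nabla^3\psi_0(0)[v,v,v]=\sum_ic_it_i\nabla^3L_{y_i}(z_i)[v,v,v]>0.$$

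For small $\delta>0$, the Hessian of $\psi_0$ at $\delta v$ is positive definite. Indeed, its block on $v^\perp$ is positive definite, and the Schur complement is $\tau\delta+O(\delta^2)$. So $\delta v$ is a well of $\psi_1(w)=\psi_0(w)-\nabla\psi_0(\delta v)\cdot w$. It is a trap, because Taylor expansion along $v$ gives
$$\psi_1(-3\delta v)-\psi_1(\delta v)=-\tfrac83\tau\delta^3+O(\delta^4)<0.$$

By (1), $t^{-1}\big(L_y(\pm tw)-L_y(0)\big)\to\mp\kappa w_y$ in $C^2$ on compact sets as $t\downarrow0$. The linear term of $\psi_1$ can therefore be approximated, up to a constant, by terms of the form (6). We obtain $\psi$ as in (6), with a well $w_0$ and a point $w_1$ such that $\psi(w_1)<\psi(w_0)$.

*Step 3: a trap for the risk.* Use inputs $(z,t)\in Z\times\mathbb R$. A linear classifier is then $g(z)+tw$, with $g$ affine and $w\in Z$. Place the data of Theorem 1(b) at $t=0$, and call their risk $R_0(g)$. Add the examples $((z_i,t_i),y_i)$ of (6) with weights $\varepsilon a_i$. Up to normalization, the risk is
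$$R_0(g)+\varepsilon S(g,w),\qquad\text{where } S(\mathrm{id},w)=\psi(w).$$

The equations $\nabla_gR_0+\varepsilon\nabla_gS=0$ and $\nabla_wS=0$ hold at $(\mathrm{id},w_0)$ when $\varepsilon=0$. Their Jacobian there is block triangular and invertible. Hence there are stationary points $(g_\varepsilon,w_\varepsilon)\to(\mathrm{id},w_0)$.

At these points the Hessian has diagonal blocks $\nabla^2R_0(\mathrm{id})+o(1)$ and $\varepsilon(\nabla^2\psi(w_0)+o(1))$, and off-diagonal blocks $O(\varepsilon)$. So it is positive definite for small $\varepsilon>0$. The risk there is at least $R_0(\mathrm{id})+\varepsilon(\psi(w_0)+o(1))$, which exceeds the risk at $(\mathrm{id},w_1)$. ∎

**Remark 2.** The two alternatives work differently. A convex loss makes every well a global minimizer, whereas a superharmonic loss has no wells. Only the second is open to a bounded loss.

**Theorem 3.** *For every $k\ge2$, a saturating symmetric loss is trap-free if and only if it is a Student loss $L^{\nu,\sigma}$ with $0<\nu\le\infty$ and $\sigma>0$.*

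**Proof.** Student losses are superharmonic by (5), and hence trap-free.

Conversely, let $L$ be saturating, symmetric and trap-free. It is bounded and non-constant, so it is not convex. By Theorem 2, $\mathcal AL_y\le0$ for an invariant $\mathcal A$. Symmetry gives $\sum_y\mathcal AL_y=0$, so $\mathcal AL_y=0$ for every $y$.

*Step 1: the linear parts are scalar.* Write $X_j(z)=A_jz+b_j$. The function $L_y(cz)$ solves the same equation with $b_j/c$ in place of $b_j$. As $c\to\infty$, it converges boundedly and almost everywhere to $\mathbf 1[\operatorname{pred}z\ne y]$. This limit therefore solves the equation with all $b_j=0$, in the sense of distributions.

Near a point where $z_i=z_y$ and these exceed all other coordinates, the limit is the step function of $\rho(z)=z_i-z_y$. The equation there reads
$$\sum_{j\ge1}\rho(A_jz)^2\,\delta'(\rho)+\beta\rho\,\delta(\rho)=0,$$
where $\delta$ is the Dirac distribution. Multiply by $\rho$, and use $\rho\delta'(\rho)=-\delta(\rho)$ and $\rho\delta(\rho)=0$. We find that $\rho(A_jz)=0$ on a relatively open subset of $\ker\rho$, and hence on all of it.

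So $A_j$ preserves every hyperplane $\{z_i=z_l\}$, and thus every line $\mathbb R\bar e_y$. The only linear relation among the $\bar e_y$ is that their sum is zero. Their eigenvalues are therefore equal, and $A_j=a_jI$.

*Step 2: the equation is (5).* Invariance gives $\sum_{j\ge1}a_jb_j=0$ and $\sum_{j\ge1}b_jb_j^\top=\gamma I$ for some $\gamma\ge0$. With $\alpha=\sum_{j\ge1}a_j^2$, we have $\alpha+\gamma>0$ and
$$\gamma\Delta L_y+\alpha\nabla^2L_y[z,z]+\beta z\cdot\nabla L_y=0.$$
If $\gamma=0$, then $\ell(r)=L_y(r\bar e_y)$ satisfies $\alpha r\ell''+\beta\ell'=0$. As $\ell'(0)\ne0$, this forces $\beta=0$, and $\ell$ is affine and unbounded. Hence $\gamma>0$. After division by $\gamma$, we have (5) for some $\alpha\ge0$ and $\beta\in\mathbb R$.

*Step 3: solving the equation.* Let $\omega_t$ and $B_t$ be independent standard Brownian motions in $\mathbb R$ and $Z$. Put
$$s_t=e^{-(\beta-\alpha)t-\sqrt{2\alpha}\,\omega_t},\qquad b(t)=\sqrt2\int_0^ts_r\,dB_r.\tag{8}$$
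By Itô's formula, $z_t=(z+b(t))/s_t$ satisfies
$$dz_t=\beta z_t\,dt+\sqrt{2\alpha}\,z_t\,d\omega_t+\sqrt2\,dB_t.$$
Its generator is the operator in (5), so $L_y(z_t)$ is a bounded martingale. Given $\omega$, the vector $b(t)$ is Gaussian with covariance $\tau_tI$, where $\tau_t=2\int_0^ts_r^2\,dr$. Thus
$$L_y(z)=\mathbb E\int L_y(w/s_t)\,\mathcal N(z,\tau_tI)(dw).\tag{9}$$

If $\beta\le\alpha$, then $\tau_t\to\infty$ almost surely. The total variation distance between $\mathcal N(z,\tau_tI)$ and $\mathcal N(z',\tau_tI)$ then tends to zero for any $z,z'$. By (9), $L_y$ is constant, a contradiction.

Hence $\beta>\alpha$. Almost surely $s_t\to0$ exponentially, $\tau_t$ has a finite positive limit, and $b(t)$ has a limit $b(\infty)$. In (9), the Gaussian densities converge in $L^1$, and the integrand converges boundedly almost everywhere. Therefore
$$L_y(z)=\Pr[\operatorname{pred}(z+b(\infty))\ne y].$$
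The right side depends on $L$ only through $\alpha$ and $\beta$. The same calculation applies to the Student loss that solves (5) with these coefficients, so the two losses coincide. ∎

**Remark 3.** We assumed neither that $L$ is a smoothing of the 0–1 loss nor any rotational invariance. Both the smoothing and its spherical law are forced by the absence of traps. For $k=2$, Step 1 is unnecessary and (5) can be integrated directly. So every trap-free symmetric binary loss, saturating or not, is an affine function of a Student loss.

**Theorem 4.** *Let $L$ be a Student loss. Consider any network and any distribution of $(x,y)$, in particular one with arbitrary label noise.*

*(a) Suppose $f$ is a local minimum of the risk in the network parameters, strict or not. Then every label has probability exactly $1/k$, and $R_L(cf+b)=1-1/k$ for all $c>0$ and $b\in Z$.*

*(b) For every $f$ and $\varepsilon>0$ there is a continuous path $f_t=(f+b(t))/s_t$, $t\ge0$, with $f_0=f$, $s_t\to0$ and $b(t)\to b(\infty)$, such that*
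$$R_L(f_t)<R_L(f)+\varepsilon\ \text{ for all }t,\qquad\lim_{t\to\infty}R_L(f_t)=\operatorname{er}(f+b(\infty))\le R_L(f).$$

**Proof.** We absorb $\sigma$ into the last layer and take $\sigma=1$. By Fubini's theorem,
$$h(b,s):=R_L\big((f+b)/s\big)=\int_Z\operatorname{er}(f+w)\,P(w-b,s)\,dw.$$
So $h$ is real analytic and solves (4).

(a) The last layer of $(f+b)/s$ depends continuously on $(b,s)$. Hence $h$ has a local minimum at $(0,1)$.

For finite $\nu$, equation (4) is uniformly elliptic near this point and has no zeroth-order term. By the strong maximum principle [21, §6.4], a solution that attains its minimum inside a ball is constant on that ball. For $\nu=\infty$, the strong maximum principle for the heat equation [21, §2.3] makes $h$ constant on the part of a small cylinder where $s\le1$. In both cases, analyticity makes $h$ constant everywhere.

Let $p_y$ be the probability of label $y$. For every $w\in Z$, the constant equals
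$$\lim_{s\to\infty}h(sw,s)=\sum_yp_yL_y(w).$$
Taking $w=0$ gives the value $1-1/k$. Taking $w=c\bar e_y$ and $c\to\infty$ gives $1-p_y$.

(b) Use the process (8) with $\alpha=1/\nu$ and $\beta=1+\alpha$. Averaging the martingales of Theorem 3 over $(x,y)$ shows that $M_t=h(b(t),s_t)$ is a bounded continuous martingale.

The limit $b(\infty)$ has a density. So, almost surely, $f(x)+b(\infty)\in\Omega$ for almost every $x$, and bounded convergence gives $M_\infty=\operatorname{er}(f+b(\infty))$.

Let $T$ be the first time, possibly infinite, at which $M_t=M_0+\varepsilon$. Optional stopping gives $\mathbb EM_T=M_0$, so $M_T\le M_0$ with positive probability. On that event $T=\infty$, and almost every sample path in it has the required properties. ∎

**Remark 4.** If the label frequencies are not exactly equal, the risk has no local minimum at all. If they are equal, no network with better than chance risk is a local minimum. The exception is needed, since uniformly random labels give a constant risk. Part (b) says that there is no barrier between a network and some hard classifier that is at least as good.

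**Theorem 5.** *Let $L$ be a saturating symmetric loss that is not a Student loss, and let $0<\varepsilon<1/2$. There is a training set in $\mathbb R^{k-1}$ on which one linear classifier has risk and error rate below $\varepsilon$, while another is a well with risk and error rate above $1-\varepsilon$.*

*The latter also gives a local minimum of every fully connected ReLU network whose hidden layers have at least $k-1$ units. These local minima persist in the risk $R_L^\eta$ for every $\eta<(k-1)/k$.*

**Proof.** By Theorems 2 and 3, $L$ is not superharmonic. Let $\mu$ be a data set as in Theorem 1(b). Take a smooth probability density $\varrho$ with compact support in $\Omega$, and put $y(w)=\operatorname{pred}(w)+1$ modulo $k$. Let $\mu_c$ be the law of $(cw,y(w))$ for $w\sim\varrho$.

Consider $f(z)=Az+b$ in a small fixed neighbourhood of the identity, and $c\ge1$. The point $v=Aw+b/c$ stays in a fixed compact subset of $\Omega$ and has the same prediction as $w$. The risk of $f$ on $\mu_c$ is therefore
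$$1+\int\big(L(cv,y(v))-1\big)\,\frac{\varrho\big(A^{-1}(v-b/c)\big)}{|\det A|}\,dv.$$
Derivatives in $(A,b)$ fall only on the last factor and are bounded uniformly in $c$. By dominated convergence, this risk tends to $1$ in $C^2$ as $c\to\infty$.

Put $\delta=\varepsilon/k$. For large $c$, the mixture $\delta\mu+(1-\delta)\mu_c$ has a well near the identity. This well misclassifies all of $\mu_c$, and its risk is at least $1-\delta-o(1)$. A large multiple of the cyclic shift of coordinates classifies all of $\mu_c$ correctly, with total risk at most $(k-1)\delta+o(1)$. These properties survive when we replace $\mu_c$ by a fine discretization and pass to a training set as in Section 2.2.

A ReLU network of the stated widths can compute any affine map on this finite set with all pre-activations positive, by using large hidden biases. Nearby parameters keep the pre-activations positive, and so compute nearby affine maps on the data. Hence the well gives a local minimum of the network. The last assertion follows from (2). ∎

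**Remark 5.** Student losses do not remove bad valleys that extend to infinite weights. For two classes, take a scalar score $wx+b$. Put weight $0.4$ on each of $x=\pm1$, labelled by sign, and weight $0.1$ on each of $x=\pm M$, labelled oppositely. For large $M$, the risk at $(w,b)=(-M^{-1/2},0)$ is close to $0.4$. It is at least $0.4$ whenever $w<0$, and equals $0.5$ on the line $w=0$. No descending path from that point can approach the value $0.2$ obtained as $w\to+\infty$.

### 3.1 Some Loss Functions for Neural Networks

Categorical cross entropy is convex in the logits, so it is trap-free.

Suppose $\sum_y\nabla^2L_y(0)$ is positive definite. Then $f=0$ is a well for the inputs $\pm1$ with uniformly distributed labels. By Theorems 1 and 2, such a loss is trap-free only if it is convex. This applies to the mean square error $\|u-e_y\|_2^2$, and to the generalized cross entropy $(1-u_y^q)/q$ with $0<q<1$. In both cases $\sum_yL_y$ has a non-degenerate minimum at the uniform vector $u$. Both losses are bounded, so both have traps.

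MAE, normalized as $1-u_y$, is not a Student loss for any $k$. To see this, fix $z_1-z_2$ and let all other logits tend to $-\infty$ relative to these two. MAE becomes a logistic function of $z_1-z_2$, which has an exponential tail. A Student loss has a polynomial or Gaussian tail in the same limit. So Theorem 5 applies to MAE.

Student losses have $C=k-1$ and $0\le L\le C/(k-1)$. They therefore meet the conditions on the loss in all three noise-tolerance theorems of [1]. By (3), each is an integral in at most two dimensions, whatever the number of classes.

## 4 An Explicit Example

Six points on the line suffice to trap MAE. Take labels $\pm1$ and write $(z_1-z_2)/2=wx+b$, so that MAE equals $1-y\tanh(wx+b)$. Let
$$(x_1,x_2,x_3)=(1,2,4),\qquad(m_1,m_2,m_3)=(1,-2,1),\qquad a_i=m_i\cosh^2(x_i)/x_i.$$
Put weight proportional to $|a_i|$ on each of $(x_i,\operatorname{sign}a_i)$ and $(-x_i,-\operatorname{sign}a_i)$. The risk is an increasing affine function of
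$$F(w,b)=-\sum_ia_i\big[\tanh(wx_i+b)+\tanh(wx_i-b)\big].$$

At $(1,0)$ we have $F_w=-2\sum_im_i=0$, and $F_b=F_{wb}=0$ because $F$ is even in $b$. Moreover,
$$F_{bb}=4\sum_im_i\frac{\tanh x_i}{x_i}\approx0.19,\qquad F_{ww}=4\sum_im_ix_i\tanh x_i\approx3.61.$$
So $(1,0)$ is a well. It is a trap, since $F(1,0)\approx-349.0$, whereas $F(w,-3w)\to-2a_3\approx-372.9$ as $w\to\infty$.

## 5 Conclusion

We have shown that a smooth loss avoids traps for linear classifiers exactly when it is convex or superharmonic. Symmetry excludes the first alternative and turns the second into an equation, whose saturating solutions are the Student losses. These keep the noise-tolerance guarantees proved for MAE in [1], and their local minima, on any network and any data, can occur only at chance level.

We have not tested whether they train better in practice, and our results do not cover weight decay. For two classes and finite $\nu$, their gradients decay only polynomially in the margin. It would be useful to know whether this also eases the saturation that slows training with MAE.
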